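# A Short Proof for Distributed Approximate Maximum Matching in Bounded Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Even, Medina, and Ron (ICDCN 2015) gave deterministic distributed algorithms for $(1-\varepsilon)$-approximate maximum matching in graphs with $n$ vertices and maximum degree $\Delta$, using messages of unbounded length. Their algorithms take $\Delta^{O(1/\varepsilon)}+O(1/\varepsilon^2)\cdot\log^* n$ rounds without weights, and $\log(\min\{1/w_{\min},n/\varepsilon\})^{O(1/\varepsilon)}\cdot(\Delta^{O(1/\varepsilon)}+\log^* n)$ rounds with weights in $[w_{\min},1]$.

We derive both results from one short argument. In the same model, it gives $\Delta^{O(1/\varepsilon)}+O(1/\varepsilon)\cdot\log^* n$ rounds for arbitrary nonnegative weights. The vertices take turns, and each inserts any nearby matching that is noticeably heavier than the edges it displaces. The only result used without proof is Linial's coloring theorem. Algorithms with a better dependence on $\Delta$ are known, so the contribution is the simplicity of the algorithm and its proof.

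## 1 Introduction

We revisit the deterministic distributed computation of nearly optimal matchings. The network is a graph $G=(V,E)$ with $n$ vertices, maximum degree $\Delta$, and nonnegative edge weights. Vertices have distinct identifiers bounded by a polynomial in $n$, and neither message length nor local computation is restricted. For every $\varepsilon\in(0,1)$, Even, Medina, and Ron [EMR15] proved the following.

- A $(1-\varepsilon)$-approximate maximum cardinality matching (MCM) can be found deterministically in $\Delta^{O(1/\varepsilon)}+O(1/\varepsilon^2)\cdot\log^* n$ rounds.
- For weights in $[w_{\min},1]$, a $(1-\varepsilon)$-approximate maximum weight matching (MWM) can be found deterministically in $L^{O(1/\varepsilon)}\cdot(\Delta^{O(1/\varepsilon)}+\log^* n)$ rounds.

Here $L=\log\min\{1/w_{\min},n/\varepsilon\}$. As usual in such bounds, we read $L$ as at least $2$, since the expression would otherwise vanish at $w_{\min}=1$.

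We prove a single statement that implies both (Theorem 5 and Corollary 7): a $(1-\varepsilon)$-approximate MWM can be found deterministically in
$$\Delta^{O(1/\varepsilon)}+O(1/\varepsilon)\cdot\log^* n$$
rounds, whatever the range of the weights. Table 1 shows what this proof and earlier ones rely on.

| Source | Problem | Rounds | Ingredients besides coloring |
|---|---|---|---|
| [EMR15] | MCM | $\Delta^{O(1/\varepsilon)}+O(\varepsilon^{-2})\log^* n$ | Hopcroft–Karp phases, independent sets of paths, recursive oracles |
| [EMR15] | MWM | $L^{O(1/\varepsilon)}(\Delta^{O(1/\varepsilon)}+\log^* n)$ | Rounded weights, gain classes, independent sets of paths, recursive oracles, the analysis of [PS04, Ona10] |
| [EMR18] | MWM | $\Delta^{O(1/\varepsilon)}L+O(\varepsilon^{-2}\log\frac1\varepsilon)\log^* n$ | Recursive local simulation of an algorithm based on [HV06] |
| [Har20] | MWM | $\tilde O(\varepsilon^{-4}\log^2\Delta+\varepsilon^{-1}\log^* n)$ | Hypergraph of short augmentations, derandomized weighted hypergraph matching |
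| Here | Both | $\Delta^{O(1/\varepsilon)}+O(\varepsilon^{-1})\log^* n$ | Two averaging arguments and one double count |

*Table 1: Deterministic distributed $(1-\varepsilon)$-approximation algorithms.*

### 1.1 Techniques

#### 1.1.1 A Global Algorithm

The earlier algorithms in Table 1 repeatedly freeze the matching, list its short augmentations, and select a disjoint family that is maximal or has large gain. This selection is a distributed problem in its own right, and it accounts for much of the work.

We avoid the selection altogether. We make a fixed number of passes over the vertices, in any order, and let each vertex improve the current matching around itself. The apparent danger is that an improvement may disappear before its vertex has a turn.

To control this, we accept a swap only if it gains more than a $1/k$ fraction of the weight it inserts, where $k=\lceil 4/\varepsilon\rceil$. A pass that gains little then inserts little. Every matching seen during such a pass lies in one fixed edge set: the matching at the start of the pass, together with a light set of inserted edges. We compare an optimal matching, piece by piece, with this fixed set. It no longer matters that different pieces are tested at different times.

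#### 1.1.2 Local Simulation

Distant vertices can take their turns simultaneously. We color a power of $G$ once, and in every pass we go through the color classes one by one.

### 1.2 Related Work

The unweighted algorithm of [EMR15] combines the phases of Hopcroft and Karp [HK73] with the local simulation of Nguyen and Onak [NO08]. The weighted bound was improved in [EMR18]. Later work treats the selection of disjoint augmentations as a hypergraph matching problem [FGK17, GKMU18, Har20].

Harris [Har20] already removed the dependence on the weights and computed a coloring only once. His dependence on $\Delta$ is far better than ours. The shortest earlier route to our bound that we know of is to run his framework with his basic hypergraph matching routine [Har20, Lemma 2.4]. That route needs a lemma on short augmentations, the hypergraph of augmentations, a derandomization by conditional expectations, and a recurrence for the remaining gap. Of these we keep only a form of the first, which we prove in a few lines. Farhadi, Hajiaghayi, and Mahdavi [FHM26, Lemma 3.3] give an elementary local improvement rule, but it is randomized and assumes bounded integer weights.

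Our ingredients come from the following sources.

- Swapping in a single edge when it beats its conflicting edges by a fixed factor is the streaming rule of Feigenbaum et al. [FKM+05]. McGregor [McG05] repeats this rule until a pass gains little, and obtains a $(1/2-\varepsilon)$-approximation. This is the closest ancestor of our algorithm, which replaces single edges by matchings inside a ball.
- Drake Vinkemeier and Hougardy [DH05] use passes of short augmentations with a multiplicative threshold to obtain a sequential $(2/3-\varepsilon)$-approximation.
- The charging step in Lemma 2 comes from these streaming algorithms. Chakrabarti and Kale [CK15, Lemma 9] state it for swaps of whole sets.
- Lemma 3 is a version of the standard cutting of alternating paths and cycles; see [PS04, HV06].
- Scheduling a sequential local algorithm by a coloring of a power graph is standard; see [GKM17].

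What we add is the observation, in the proof of Theorem 4, that these ideas give ratio $1-\varepsilon$ after $O(1/\varepsilon^2)$ passes in an arbitrary vertex order. We are not aware of an earlier proof of the distributed result along these lines.

## 2 Preliminaries

### 2.1 Notations

The graph $G=(V,E)$ is finite and simple, with weights $w:E\to[0,\infty)$. For $F\subseteq E$ we write $w(F)=\sum_{e\in F}w(e)$. We fix a maximum weight matching $M^*$ and put $\mathrm{OPT}=w(M^*)$. A matching is *$(1-\varepsilon)$-approximate* if it weighs at least $(1-\varepsilon)\,\mathrm{OPT}$.

We write $B_r(v)$ for the set of vertices at distance at most $r$ from $v$, where distance counts edges. The graph $G^r$ joins two distinct vertices if their distance in $G$ is at most $r$. We assume $\Delta\ge2$, because otherwise $E$ is itself an optimal matching. The degrees in $G^r$ are then at most $\Delta+\dots+\Delta^r<\Delta^{r+1}$.

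### 2.2 The DistLocal Model

We work in the model of [EMR15], more commonly called LOCAL. Vertices have distinct identifiers bounded by a polynomial in $n$. Each vertex starts out knowing $n$, $\Delta$, $\varepsilon$, its identifier, and the weights of its incident edges. In each synchronous round it may compute freely and exchange arbitrary messages with its neighbors. At the end it must report which of its incident edges are in the matching.

### 2.3 Vertex Coloring

**Theorem 1** (Linial [Lin92]). *In this model, if the vertices know an upper bound $D$ on the degrees, they can deterministically compute a proper vertex coloring with colors $1,\dots,c$ in $O(\log^* n)$ rounds. Here $c=O(D^2)$ is known to all vertices, and the hidden constants do not depend on $D$.*

## 3 A Global Approximate MWM Algorithm

In this section we analyze a sequential algorithm. Section 4 shows how the network runs it.

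**Terminology and Notation.** Fix an integer $k\ge2$. For edge sets $F$ and $A$, let $F[A]$ be the set of edges of $F$ that have an endpoint in common with some edge of $A$. In particular, $F\cap A\subseteq F[A]$. A matching $A$ is *near* $v$ if all its endpoints lie in $B_{4k}(v)$. It is *profitable* for a matching $M$ if
$$w(M[A])<\Bigl(1-\frac1k\Bigr)\,w(A).$$

**Description of the Global Algorithm.** The algorithm receives an arbitrary ordering of $V$.

> **Algorithm 1.**
>
> 1. Set $M\gets\emptyset$.
> 2. Make $k^2$ *passes*. In each pass the vertices take *turns* in the given order. The turn of $v$ is:
>    - While some matching $A$ near $v$ is profitable for $M$, perform the *swap* $M\gets (M\setminus M[A])\cup A$.
> 3. Return $M$.

If several matchings $A$ qualify, we take the lexicographically first according to the identifiers. We say that the swap *inserts* the edges of $A$.

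After a swap, $M$ is still a matching, and its weight has grown by
$$w(A)-w(M[A])>\frac{w(A)}{k}\ge 0. \tag{1}$$
There are finitely many matchings, so every turn ends.

**Analysis.** The first lemma finds a pass that changes little. The second cuts the optimum into small pieces.

**Lemma 2.** *In some pass, the set $I$ of all edges inserted during that pass satisfies $w(I)\le \mathrm{OPT}/k$.*

*Proof.* The weight of $M$ starts at $0$ and never exceeds $\mathrm{OPT}$. Hence one of the $k^2$ passes increases it by at most $\mathrm{OPT}/k^2$. Summing (1) over the swaps of that pass shows that the increase is at least $w(I)/k$. ∎

**Lemma 3.** *Every matching $M_0$ has a subset $R$ with $w(R)\le w(M_0)/k$ such that each connected component of $H=(V,\;M^*\cup(M_0\setminus R))$ has fewer than $4k$ edges.*

*Proof.* The components of $(V,M^*\cup M_0)$ are paths and cycles. Traverse them one after another, each path from an end and each cycle from any vertex. Number the edges of $M_0$ by $1,2,3,\dots$ as they are met. Split them into $k$ classes by their numbers modulo $k$, and let $R$ be a lightest class (possibly empty). Then $w(R)\le w(M_0)/k$.

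Let $K$ be a component of $H$. An edge of $M^*\cap M_0$ forms a component by itself, so assume that $K$ contains no such edge. Then $K$ is a path or cycle that alternates between $M^*$ and $M_0$ and avoids $R$.

The numbers of the $M_0$-edges of $K$ form at most two intervals of consecutive integers. (Two can occur when $K$ runs through the starting vertex of a cycle.) Each interval misses a residue modulo $k$, so it has at most $k-1$ elements. Thus $K$ has at most $2k-2$ edges of $M_0$ and, by alternation, at most $2k-1$ edges of $M^*$. ∎

**Theorem 4.** *For every ordering of $V$, Algorithm 1 returns a matching of weight at least $(1-4/k)\,\mathrm{OPT}$.*

*Proof.* Take the pass and the set $I$ from Lemma 2, and let $M_0$ be the matching at the start of this pass. Throughout the pass, the current matching is contained in $U=M_0\cup I$.

Apply Lemma 3 to $M_0$, and let $K_1,\dots,K_m$ be the components of $H$. Let $A_j$ be the set of edges of $M^*$ in $K_j$. These sets partition $M^*$.

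Choose any vertex $v_j$ of $K_j$. Since $K_j$ is connected and has fewer than $4k$ edges, $A_j$ is near $v_j$. So when the turn of $v_j$ in this pass ends, $A_j$ is not profitable for the current matching $M$. As $M\subseteq U$,
$$\Bigl(1-\frac1k\Bigr)\,w(A_j)\le w(M[A_j])\le w(U[A_j]). \tag{2}$$

We now sum the outer inequality of (2) over $j$. An edge belongs to $U[A_j]$ only if it has an endpoint in $K_j$, so every edge of $U$ is counted at most twice. An edge of $M_0\setminus R$ is counted at most once, because both its endpoints lie in the same component of $H$. All other edges of $U$ are in $R\cup I$. Therefore
$$
\begin{aligned}
\Bigl(1-\frac1k\Bigr)\mathrm{OPT}
&\le w(M_0\setminus R)+2w(R)+2w(I)\\
&= w(M_0)+w(R)+2w(I)\\
&\le w(M_0)+\frac3k\,\mathrm{OPT}.
\end{aligned}
$$
Hence $w(M_0)\ge(1-4/k)\,\mathrm{OPT}$. By (1), the output is at least as heavy as $M_0$. ∎

## 4 A DistLocal Approximate MWM Algorithm

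**Theorem 5.** *In the model of Section 2.2, for every $\varepsilon\in(0,1)$ and all nonnegative edge weights, a $(1-\varepsilon)$-approximate MWM can be computed deterministically in*
$$\Delta^{O(1/\varepsilon)}+O(1/\varepsilon)\cdot\log^* n$$
*rounds. The hidden constants do not depend on the weights.*

*Proof.* Set $k=\lceil4/\varepsilon\rceil$. Theorem 4 gives the approximation ratio, and Lemma 6 below gives the number of rounds. ∎

**Lemma 6.** *For some ordering of $V$, the output of Algorithm 1 can be computed deterministically in $\Delta^{O(k)}+O(k\log^* n)$ rounds.*

*Proof.* Apply Theorem 1 to $G^{8k+1}$ with $D=\Delta^{8k+2}$. One round in this graph takes $8k+1$ rounds in $G$. So in $O(k\log^* n)$ rounds we obtain a coloring with $c=\Delta^{O(k)}$ colors, in which distinct vertices of the same color are at distance greater than $8k+1$. Order $V$ by color, breaking ties by identifier.

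The turn of $v$ reads and changes only edges that have an endpoint in $B_{4k}(v)$. These edge sets are disjoint for distinct vertices of the same color, since a common edge would put the two vertices within distance $8k+1$. Hence performing the turns of one color class simultaneously has the same effect as performing them in order.

Each vertex keeps track of which of its incident edges are in $M$. To take its turn, $v$ collects the endpoints, weight, and current status of every edge with an endpoint in $B_{4k}(v)$. It runs the entire while loop internally, and then sends the new status of these edges to their endpoints. This takes $O(k)$ rounds.

There are $k^2$ passes of $c$ color classes each. Since $\Delta\ge2$, they take $O(k^3c)=\Delta^{O(k)}$ rounds in total. ∎

**Corollary 7** (the main results of [EMR15]). *In the model of Section 2.2, for every $\varepsilon\in(0,1)$, the following can be computed deterministically:*

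1. *a $(1-\varepsilon)$-approximate MCM, in $\Delta^{O(1/\varepsilon)}+O(1/\varepsilon^2)\cdot\log^* n$ rounds;*
2. *a $(1-\varepsilon)$-approximate MWM for weights in $[w_{\min},1]$, in $L^{O(1/\varepsilon)}\cdot(\Delta^{O(1/\varepsilon)}+\log^* n)$ rounds, where $L=\max\{2,\log\min\{1/w_{\min},n/\varepsilon\}\}$.*

*Proof.* Apply Theorem 5. For the first claim, use unit weights and $1/\varepsilon\le1/\varepsilon^2$. For the second, use $1\le 1/\varepsilon\le2^{1/\varepsilon}\le L^{1/\varepsilon}$. ∎

## 5 Future Work

Algorithm 1 makes only $O(1/\varepsilon^2)$ passes, regardless of $\Delta$. The dependence on $\Delta$ comes entirely from waiting for the color classes. It would be interesting to find a comparably short proof that achieves the polylogarithmic dependence on $\Delta$ of [Har20].

## References

Lemma numbers in citations refer to the arXiv versions.

[CK15] A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 154:225–247, 2015. arXiv:1309.2038.

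[DH05] D. E. Drake Vinkemeier and S. Hougardy. A linear-time approximation algorithm for weighted matchings in graphs. *ACM Transactions on Algorithms*, 1(1):107–122, 2005.

[EMR15] G. Even, M. Medina, and D. Ron. Distributed maximum matching in bounded degree graphs. In *ICDCN*, 2015. arXiv:1407.7882.

[EMR18] G. Even, M. Medina, and D. Ron. Best of two local models: centralized local and distributed local algorithms. *Information and Computation*, 262:69–89, 2018. arXiv:1402.3796.

[FGK17] M. Fischer, M. Ghaffari, and F. Kuhn. Deterministic distributed edge-coloring via hypergraph maximal matching. In *FOCS*, 2017.

[FHM26] A. Farhadi, M. Hajiaghayi, and M. Mahdavi. Maximum-weight matching in random-order streams: a one-pass $(1-\epsilon)$-approximation. arXiv:2611.17248, 2026.

[FKM+05] J. Feigenbaum, S. Kannan, A. McGregor, S. Suri, and J. Zhang. On graph problems in a semi-streaming model. *Theoretical Computer Science*, 348:207–216, 2005.

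[GKM17] M. Ghaffari, F. Kuhn, and Y. Maus. On the complexity of local distributed graph problems. In *STOC*, 2017.

[GKMU18] M. Ghaffari, F. Kuhn, Y. Maus, and J. Uitto. Deterministic distributed edge-coloring with fewer colors. In *STOC*, 2018. arXiv:1711.05469.

[Har20] D. G. Harris. Distributed local approximation algorithms for maximum matching in graphs and hypergraphs. *SIAM Journal on Computing*, 49(4):711–746, 2020. arXiv:1807.07645.

[HK73] J. E. Hopcroft and R. M. Karp. An $n^{5/2}$ algorithm for maximum matchings in bipartite graphs. *SIAM Journal on Computing*, 2(4):225–231, 1973.

[HV06] S. Hougardy and D. E. Vinkemeier. Approximating weighted matchings in parallel. *Information Processing Letters*, 99(3):119–123, 2006.

[Lin92] N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 21(1):193–201, 1992.

[McG05] A. McGregor. Finding graph matchings in data streams. In *APPROX-RANDOM*, pages 170–181, 2005.

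[NO08] H. N. Nguyen and K. Onak. Constant-time approximation algorithms via local improvements. In *FOCS*, pages 327–336, 2008.

[Ona10] K. Onak. *New Sublinear Methods in the Struggle Against Classical Problems*. PhD thesis, MIT, 2010.

[PS04] S. Pettie and P. Sanders. A simpler linear time $2/3-\varepsilon$ approximation for maximum weight matching. *Information Processing Letters*, 91(6):271–276, 2004.
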